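# Cyclic Stochastic Approximation Without a Stable ODE: A Sharp Trace Criterion, Global Convergence, and Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic approximation (SA) for solving $f(\theta)=0$ normally requires the root to be stable for an associated differential equation. This paper shows that cyclic SA can do without stability if it uses gains of both signs and long blocks of updates. For each number $d$ of subvectors we construct one random schedule that uses no information about $f$.

Suppose that the subvectors are single coordinates and that the noise is a martingale difference sequence with bounded variance. Let $f$ be Lipschitz, smooth near its roots, and linear at infinity up to a term of lower polynomial order. Let its Jacobians at the roots and at infinity be nonsingular, with positive trace on every irreducible diagonal block. Then, from every starting point, the iterates converge with probability one to a root, at rate $k^{-1/2}$ up to logarithms.

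For larger subvectors we prove the corresponding theorem under an accessibility condition, which is automatic for affine $f$. Whenever $d\ge2$, the requirement on almost every Jacobian is just that its trace be positive. For affine problems with Gaussian noise, no gains fixed in advance can enlarge this class except at zero trace. One momentum variable per coordinate replaces the trace requirement by nonsingularity. If the root is unique and the noise satisfies standard moment conditions, a correction that needs no communication attains the asymptotic covariance of centralized Newton-type SA. All results are asymptotic, and the schedule is not proposed as a practical method.

## 1. Introduction

### 1.1 Motivation

In stochastic root-finding one solves $f(\theta)=0$, $\theta\in\mathbb R^p$, using noisy measurements of $f$. Cyclic SA partitions the coordinates into $d$ subvectors and updates one at a time:

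$$\theta_{k+1}=\theta_k-a_kP_{j_k}\,[f(\theta_k)+\xi_k].\tag{1}$$

Here $P_j$ sets the coordinates outside the $j$th subvector to zero, and $\xi_k$ is noise. We call $(j_k,a_k)_{k\ge0}$ the *schedule*. If each subvector belongs to an agent and the schedule is agreed beforehand, the agents never need to communicate.

Hernández Cuevas (2017) developed the asymptotic theory of this scheme under the name generalized cyclic SA (GCSA). The convergence theorem there makes three main assumptions. The root is stable for $\dot\theta=-\Lambda f(\theta)$, with $\Lambda$ positive and diagonal. The iterates are bounded. They also visit a compact part of the domain of attraction infinitely often. The dissertation asks whether its bound on the lengths of update blocks can be weakened, and whether boundedness of the iterates can be proved. Its comparison of cyclic and non-cyclic SA finds constant-factor advantages in either direction.

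Behind these questions lies a broader one: *which problems can be solved by taking turns, and are there more of them than can be solved otherwise?* We show that there are far more. For example, let

$$f(\theta)=\begin{pmatrix}1&2\\2&1\end{pmatrix}\theta+h(\theta),$$

where $h$ is bounded and $C^2$, with Jacobian of norm at most $1/2$. The Jacobian of $f$ has negative determinant everywhere, so the root is unstable for every positive diagonal $\Lambda$. Nevertheless, recursion (1) with our two-subvector schedule finds it with probability one (w.p.1) from every starting point.

### 1.2 Literature Review

The ODE method (Kushner and Clark 1978; Borkar and Meyn 2000) derives convergence from the stability of a limiting differential equation. Its asynchronous and cyclic versions retain that requirement (Borkar 1998; Yu et al. 2024; see Shi and Spall 2024 for a comparison of cyclic and distributed schemes). Iterate averaging gives efficiency when the root is stable (Polyak and Juditsky 1992). Unstable roots can be handled by estimating the Jacobian centrally (Ruppert 1985), or sometimes by a diagonal gain tailored to a known Jacobian (Fisher and Fuller 1958).

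The closest algorithmic work is Shugart and Altschuler (2025). They show that unequal and periodically negative step sizes make gradient descent–ascent converge on quadratic and convex–concave min-max problems with exact gradients. Our problems have no such structure, and our measurements are noisy. Hart and Mas-Colell (2003) and Toonsi and Shamma (2023) prove that certain classes of time-invariant uncoupled dynamics contain no universally stable member. Our schedule varies with time, so those results do not apply to it.

Several ideas used below come from other fields.

- Trace conditions characterize stabilization by vibration or noise added to a system matrix (Meerkov 1980; Arnold et al. 1983). In (1), by contrast, one can only rescale rows of an unknown matrix.
- Combining Lie brackets with polynomial approximation is the basic method of ensemble control (Li and Khaneja 2009; Chen 2019).
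- Navascués (2018) used central polynomials to cancel unknown quantum dynamics.
- Random search that stops at a solution appears in Foster and Young (2006).
- Our accessibility argument is related to the orbit theorem of Sussmann (1973) and to the satisficing paths of Yongacoglu et al. (2024).

### 1.3 This Work's Contribution

1. We construct a schedule whose law depends only on $d$. Under conditions F0–F3 it gives global convergence w.p.1 at rate $k^{-1/2}$ up to logarithms (Theorem 1). Boundedness of the iterates is a conclusion.
2. For single-coordinate subvectors the accessibility condition F3 is automatic (Corollary 2). Apart from regularity, only the linearizations of $f$ at its roots and at infinity then matter. With momentum, these need only be nonsingular (Corollary 3).
3. For affine problems with Gaussian noise, the trace criterion is exact for our schedule and maximal, up to zero trace, among all gains fixed in advance (Theorem 2). Both cycling and negative gains are indispensable.
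4. For a unique root, and under the additional noise condition F4, we obtain an asymptotically efficient estimate without communication or Jacobian estimation (Theorem 3).

### 1.4 Overview of Contents

Section 2 defines the trace criterion, and Section 3 constructs the schedule. Section 4 proves convergence. Section 5 examines the necessity of the conditions. Section 6 treats asymptotic normality and efficiency, and Section 7 concludes.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For a real $p\times p$ matrix $J$, put $X_j=P_jJ$, so that $J=X_1+\dots+X_d$. A subspace is *invariant* if every $X_j$ maps it into itself. If $W'\subsetneq W$ are invariant, we call $W/W'$ a *factor*. The matrices $X_j$ and $J$ act on every factor.

**Definition 1.** The set $\mathcal T$ consists of the matrices $J$ that have positive trace on every factor.

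This set depends on the partition. By the Jordan–Hölder theorem, it suffices to check the successive factors of one maximal chain of invariant subspaces. A matrix is *positive stable* if all its eigenvalues have positive real parts.

**Proposition 1.**

(i) Every matrix in $\mathcal T$ is nonsingular, and every positive stable matrix is in $\mathcal T$. For $d=1$, $\mathcal T$ is exactly the set of positive stable matrices.

(ii) For any partition with $d\ge2$, Lebesgue-almost every $J$ with $\operatorname{tr}J>0$ is in $\mathcal T$.

(iii) For $d=p$, $J\in\mathcal T$ if and only if $J$ is nonsingular and each irreducible diagonal block of its Frobenius normal form has positive trace.

*Proof.* (i) The kernel of $J$ is invariant, and $J$ has trace zero on it. The trace on any factor is a sum of real parts of eigenvalues of $J$. For $d=1$, the real Schur form shows that each such real part is a positive multiple of a factor trace.

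(ii) Since $P_1$ is not scalar, each off-diagonal entry of $S^{-1}P_1S$ is a nonzero rational function of $S$. Choose $S$ so that none of these entries vanishes. Let $J$ have the columns of $S$ as eigenvectors, with distinct nonzero eigenvalues. In this basis, polynomials in $J$ give all diagonal matrices, and $X_1$ has no zero off-diagonal entry. Hence some $p^2$ products of the $X_j$ form a basis of the space of all matrices. The determinant expressing this is a nonzero polynomial in $J$. For almost every $J$, therefore, the only factor is $\mathbb R^p$.

(iii) Let $J$ be nonsingular. Its Frobenius normal form gives a chain of invariant coordinate subspaces. Within one diagonal block, with rows $r_i^\top$, we have

$$X_{i_1}\cdots X_{i_s}=J_{i_1i_2}\cdots J_{i_{s-1}i_s}\,e_{i_1}r_{i_s}^\top .$$

The block is irreducible and its rows form a basis, so these products span all matrices on the block. The chain is thus maximal. ∎

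Thus splitting $\theta$ into just two subvectors will replace, for almost every $J$, all the eigenvalue conditions by the single inequality $\operatorname{tr}J>0$.

A *pattern* is a nonempty finite list $w=((j_1,t_1),\dots,(j_s,t_s))$ of subvector indices and real durations. Its *size* is $|w|=\max\{s,\sum_i|t_i|\}$. It is *balanced* if the signed durations of each subvector add up to the same nonnegative number. The *idle* pattern is $((1,0))$. Put

$$\Phi_w=e^{-t_sX_{j_s}}\cdots e^{-t_1X_{j_1}}.$$

A *pass of $w$ at resolution $N$* executes each $(j,t)$ in order, as $N$ updates of subvector $j$ with gain $t/N$. Its squared gains sum to at most $|w|^2/N$.

## 3. Constructing the Schedule

The plan is to use commutators to remove everything from $J$ except its factor traces, without knowing $J$.

### 3.1 Contracting Patterns

We use the following theorem of Formanek (1972) and Razmyslov (1973). *For each $q$ there is a polynomial in noncommuting variables, with integer coefficients and zero constant term, whose values on complex $q\times q$ matrices are scalar matrices and are not all zero.* Such a *central polynomial* vanishes on smaller matrices, as one sees by padding them with zeros.

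A tuple of matrices is *irreducible* if its members have no common invariant subspace other than zero and the whole space.

**Lemma 1.** There are real polynomials $Q_m$, $m\ge2$, in $d$ noncommuting variables and with constant term 1, such that $Q_m(T)\to0$ for every irreducible $d$-tuple $T$ of complex $q\times q$ matrices with $q\ge2$.

*Proof.* Fix $q\ge2$. Substitute arbitrary real polynomials in $d$ variables into a central polynomial for size $q$. Each resulting polynomial vanishes on tuples of size less than $q$, and so has zero constant term. On $q\times q$ tuples it equals $\Delta(T)I$, where $\Delta$ is a polynomial in the entries of $T$.

If $T$ is irreducible, Burnside's theorem says that every matrix is a complex polynomial in $T$. Some complex substitution therefore gives $\Delta(T)\neq0$. Since $\Delta(T)$ depends polynomially on the substituted coefficients, some real substitution does too. By Hilbert's basis theorem we can select finitely many of these polynomials, $c_{q,i}$, whose scalar values $\Delta_{q,i}$ have no common irreducible zero.

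Define

$$D_m=\{z\in\mathbb C:|z|\le m,\ |\operatorname{Im}z|\ge1/m\}\cup\{z\in\mathbb R:1/m\le|z|\le m\}.$$

Every $z\ne0$ lies in $D_m$ for all large $m$. The set $D_m\cup\{0\}$ consists of five disjoint compact convex sets, so its complement is connected. By Runge's theorem, there are polynomials $\phi$ with $\phi(0)=1$ that are arbitrarily small on $D_m$. Averaging $\phi(z)$ with $\overline{\phi(\bar z)}$ makes the coefficients real.

Put $Q_{m,1}=1$. For $q=2,\dots,m$, let $s_{m,q}$ be the maximum of $\|Q_{m,q-1}(T)\|$ over $q\times q$ tuples with all $\|T_j\|\le m$. Choose $\phi_{m,q}$ as above, with modulus at most $1/[m(1+s_{m,q})]$ on $D_m$, and set

$$Q_{m,q}=\Big(\prod_i\phi_{m,q}(c_{q,i})\Big)Q_{m,q-1},\qquad Q_m=Q_{m,m}.$$

Let $T$ be irreducible of size $q$, and let $m$ be large. The terms introduced after stage $q$ equal $I$ at $T$. Each $\Delta_{q,i}(T)$ lies in $D_m\cup\{0\}$, and at least one lies in $D_m$. Hence $\|Q_m(T)\|\le1/m$. ∎

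Write $(\operatorname{ad}X)Y=XY-YX$, and define the Lie polynomial

$$y_m(X)=Q_m(\operatorname{ad}X_1,\dots,\operatorname{ad}X_d)\,(X_1+\dots+X_d).$$

**Lemma 2.** If $J\in\mathcal T$, then for all large $m$ every eigenvalue of $y_m(X)$ has real part at least $1/m$.

*Proof.* The matrix $y_m(X)$ is block triangular along a maximal chain of invariant subspaces. We may therefore assume that $X$ is an irreducible real tuple, of size $q$ say, with $\operatorname{tr}\sum_jX_j>0$.

Let $\mathfrak g$ be the Lie algebra generated by $X$. A completely reducible linear Lie algebra in characteristic zero is the direct sum of its center and a semisimple ideal $\mathfrak s$ (Jacobson 1962, Chapter III). Write $\sum_jX_j=Z+S$, with $Z$ central and $S\in\mathfrak s$.

The complexification of $\mathfrak s$ is a direct sum of simple ideals. Each has dimension at least 3 and is irreducible under the tuple $(\operatorname{ad}X_j)_j$. Lemma 1 gives

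$$y_m(X)=Z+Q_m(\operatorname{ad}X)S\longrightarrow Z .$$

Since $Z$ commutes with an irreducible real tuple, its minimal polynomial is irreducible over $\mathbb R$. Its eigenvalues thus share one real part. As $S\in[\mathfrak s,\mathfrak s]$ has trace zero, that real part is $q^{-1}\operatorname{tr}\sum_jX_j>0$. ∎

**Lemma 3.** There are balanced patterns $\bar w_m$, depending only on $d$, such that for every $p$, every partition into $d$ subvectors, and every $J\in\mathcal T$, we have $\|\Phi_{\bar w_m}\|\le1/4$ for all large $m$.

*Proof.* Let $\mathcal K_m$ be the set of real $d$-tuples of size at most $m$, with all $\|X_j\|\le m$, for which every eigenvalue of $y_m(X)$ has real part at least $1/m$. This set is compact. By Lemma 2, it contains the tuple of any given $J\in\mathcal T$ once $m$ is large.

Each point of $\mathcal K_m$ has a neighborhood on which $\|e^{-ty_m}\|<1/2$ for some $t>0$. On that neighborhood $e^{-ty_m}$ decays uniformly as $t\to\infty$. By compactness, there is one $t>0$ with $\|e^{-ty_m}\|\le1/8$ on $\mathcal K_m$.

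In the Banach algebra of continuous matrix functions on $\mathcal K_m$, let $\mathcal G$ be the closure of the set of all $\Phi_w$. It is closed under multiplication. Consider the elements $Y$ with $e^{uY}\in\mathcal G$ for all real $u$. They include each $X_j$. They form a Lie algebra, by the product formulas

$$e^{Y+Z}=\lim_n\big(e^{Y/n}e^{Z/n}\big)^n,\qquad e^{[Y,Z]}=\lim_n\big(e^{Y/n}e^{Z/n}e^{-Y/n}e^{-Z/n}\big)^{n^2}.$$

Hence $e^{-ty_m}$ is a uniform limit of functions $\Phi_w$.

The set $\mathcal K_m$ contains the $1\times1$ tuple with $X_j=1$ and all other entries zero. At that tuple, $y_m=1$ and $\Phi_w=e^{-\tau_j}$, where $\tau_j$ is the total signed duration of subvector $j$. Along the approximating patterns we therefore have $\tau_j\to t$. Appending the blocks $(j,t-\tau_j)$ balances the patterns without changing the limit. ∎

### 3.2 Analyzing a Single Pass

Consider a pass $x_{i+1}=x_i-a_iP_{j_i}[g(x_i)+\xi_i]$, where $g$ is any function and the $\xi_i$ are any vectors. Put

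$$Z_i=\sum_{l<i}a_lP_{j_l}\xi_l,\qquad M=\max_i|Z_i|.$$

**Lemma 4.** For each pattern $w$ and each $m\ge1$ there is a number $B(w,m)\ge|w|$ with the following property. Let $B\ge B(w,m)$, let the resolution satisfy $N\ge B$, and let $J$ satisfy $\|J\|\le m$ and $\|\Phi_w\|\le1/4$. If

$$|g(x)-Jx|\le|x|/B\quad\text{whenever }|x|\le B(|x_0|+M),\tag{2}$$

then

$$\max_i|x_i|\le B(|x_0|+M),\qquad|x_{\rm end}|\le\tfrac12|x_0|+BM.\tag{3}$$

*Proof.* Put $T=\sum_i|t_i|$ and $K=e^{(m+1)T}$, and take $B\ge K$. In the ball of (2) we have $|g(x)|\le(m+1)|x|$. Induction and the discrete Gronwall inequality give $|x_i|\le K(|x_0|+M)$ for all $i$.

The vectors $u_i=x_i+Z_i$ satisfy

$$u_{i+1}=(I-a_iX_{j_i})u_i+a_iX_{j_i}Z_i-a_iP_{j_i}[g(x_i)-Jx_i].$$

Let $\Psi$ be the ordered product of the matrices $I-a_iX_{j_i}$. All its partial products have norm at most $K$, so

$$|x_{\rm end}-\Psi x_0|\le M+KT\big[mM+K(|x_0|+M)/B\big].$$

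Comparing each term of $\Psi$ with $e^{-a_iX_{j_i}}$ gives $\|\Psi-\Phi_w\|\le Km^2T^2/N$. These estimates yield (3) once $B$ is large enough in terms of $w$ and $m$. ∎

For $\ell\ge1$, let $w_\ell=\bar w_m$, where $m$ is the largest integer in $[2,\ell]$ with $B(\bar w_m,m)\le\ell$. If there is no such $m$, let $w_\ell$ be idle. This $m$ tends to infinity with $\ell$. Thus $|w_\ell|\le\ell$, and

$$\text{for each }J\in\mathcal T\text{ and all large }\ell,\text{ Lemma 4 applies to }w_\ell\text{ with }B=\ell.\tag{4}$$

### 3.3 The Algorithm

Let $v_1,v_2,\dots$ be a list that contains every pattern with rational durations and satisfies $|v_i|\le1+\log i$. Such a list is obtained from any enumeration by inserting idle patterns.

> **Algorithm 1.** In round $r=1,2,\dots$, run recursion (1) through the following passes, all at resolution $2^r$.
>
> 1. *Descent.* Run $w_r,w_{r-1},\dots,w_1$.
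> 2. *Steering.* Independently of the past, draw $i$ uniformly from $\{1,\dots,r\}$ and draw a fair sign. Run $v_i$ with all its durations multiplied by that sign.
> 3. *Ascent.* Run $w_1,w_2,\dots,w_r$.

The schedule never looks at a measurement, so the agents can generate it from a shared random seed. It satisfies $\sum_ka_k^2\le\sum_r(2r+1)r^22^{-r}<\infty$.

## 4. Convergence

### 4.1 A Convergence Theorem

Let $\mathcal F_k$ be generated by $\theta_0,\xi_0,\dots,\xi_{k-1}$ and the schedule drawn so far. We use the following conditions.

**F0.** $E[\xi_k\mid\mathcal F_k]=0$ and $E[|\xi_k|^2\mid\mathcal F_k]\le\sigma^2$ for a constant $\sigma$.

**F1.** $f$ is Lipschitz with constant $L$. Moreover, $|f(\theta)-J_\infty\theta|\le C(1+|\theta|^\gamma)$ for some $C$, some $\gamma\in[0,1)$, and some $J_\infty\in\mathcal T$.

**F2.** $f$ is $C^2$ near each root, and its Jacobian at each root is in $\mathcal T$.

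**F3.** Every nonempty closed set that is invariant, forward and backward in time, under all $d$ flows $\dot\theta=-P_jf(\theta)$ contains a root.

The *orbit* of a point is the set of points reachable from it by finitely many of these flows. Condition F3 says that every orbit has a root in its closure.

**Theorem 1.** Assume F0–F3. From every starting point, the iterates of Algorithm 1 converge w.p.1 to a possibly random root $\theta^*$. Moreover, w.p.1,

$$|\theta_k-\theta^*|=O\big(k^{-1/2}(\log k)^\kappa\big)$$

for a constant $\kappa$ depending on $f$.

*Proof.* The proof has four steps: bounding the noise, returning to a fixed ball, showing that capture by a root is permanent, and showing that capture occurs.

A root exists by F3. The roots are bounded by F1 and isolated by F2, so there are finitely many. Choose $\ell_0$ so that (4) holds for $\ell\ge\ell_0$, both for $J_\infty$ and for the Jacobian at every root. Below, $C$ and $\kappa$ denote deterministic constants that do not depend on $r$ or $\ell$ and may change from line to line.

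**Step 1: Noise.** Put $\epsilon_r=r^32^{-r/2}$. By Doob's inequality, a given pass in round $r$ has $M>\epsilon_r$ with probability at most $\sigma^2r^22^{-r}/\epsilon_r^2=\sigma^2r^{-4}$. The round has $2r+1$ passes. By the Borel–Cantelli lemma, w.p.1 every pass of every sufficiently late round has $M\le\epsilon_r$. We consider only such rounds.

We also record a crude estimate. If a pass of any pattern $w$ starts at distance $e$ from a root, Gronwall's inequality shows that it stays within distance

$$e^{L|w|}(e+M)\tag{5}$$

of that root. For a steering pass, the multiplier in (5) is at most $Cr^L$.

**Step 2: Return to a fixed ball.** Let $h(\theta)=f(\theta)-J_\infty\theta$. Outside a ball of radius $C\ell^{1/(1-\gamma)}$ we have $|h(\theta)|\le|\theta|/\ell$. Inside that ball, regard $h$ as additional noise. This increases $M$ by at most $C\ell^\kappa$. By Lemma 4, a pass of $w_\ell$ with $\ell\ge\ell_0$ that starts at $\theta$ ends at a point of norm at most

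$$\tfrac12|\theta|+C\ell^\kappa.\tag{6}$$

Apply (6) for $\ell=r,\dots,\ell_0$, and apply (5) to the remaining $\ell_0-1$ passes. Since $\sum_\ell2^{-\ell}\ell^\kappa<\infty$, a descent that starts at $\theta$ ends at a point of norm at most $C_1(2^{-r}|\theta|+1)$, where $C_1$ is a fixed constant.

Let $x_r$ be the iterate at the end of the descent in round $r$. By (5) and (6), that round ends at a point of norm at most $Cr^\kappa(|x_r|+1)$. For large $r$ it follows that $|x_{r+1}|\le\frac12|x_r|+2C_1$. Hence, w.p.1, $|x_r|\le R:=5C_1$ for all large $r$.

**Step 3: Capture is permanent.** Fix a root, and let $e$ denote distance from it. By F2 and Taylor's theorem, there is $\delta>0$ such that (2) holds with $B=\ell$ whenever $e+M\le\delta/\ell^2$. Thus, for $\ell\ge\ell_0$,

$$e+M\le\delta/\ell^2\ \Longrightarrow\ \text{a pass of }w_\ell\text{ stays within }\ell(e+M)\text{ and ends within }\tfrac12e+\ell M.\tag{7}$$

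Suppose that the ascent of round $r$ starts at distance $e_0\le\rho$, with $\rho$ to be chosen. By (5), the pass of $w_{\ell_0}$ starts within $C_2(e_0+\epsilon_r)$, where $C_2$ is a fixed constant. As long as (7) applies, the pass of $w_\ell$ starts within

$$2^{\ell_0-\ell}C_2(e_0+\epsilon_r)+2r\epsilon_r .$$

Choose $\rho>0$, the same for all roots, so that $2^{\ell_0-\ell+1}C_2\rho\le\delta/(2\ell^2)$ for every $\ell\ge\ell_0$. For large $r$ we have $\epsilon_r\le\rho$ and $(2r+1)\epsilon_r\le\delta/(2r^2)$. Then (7) applies throughout. The ascent stays within $Cr(e_0+r\epsilon_r)$ and ends within $3r\epsilon_r$.

In round $r+1$, (7) shows that each descent pass with $\ell\ge\ell_0$ starts and ends within $3r\epsilon_r$. Using (5) for the remaining descent passes and for the steering pass, all iterates before the next ascent lie within $Cr^\kappa\epsilon_r$. For large $r$ this is less than $\rho$, so the argument repeats.

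Consequently, suppose that some sufficiently late ascent starts within $\rho$ of a root. Then all iterates of each later round $r$ lie within $Cr^\kappa2^{-r/2}$ of that root. An update index $k$ in round $r$ satisfies $2^{r-1}\le k\le Cr^22^r$, which gives the stated rate.

**Step 4: Capture occurs.** Let $|x|\le R$. The closure of the orbit of $x$ is closed and invariant, so it contains a root by F3. Hence the exact flows of some pattern take $x$ to a point at distance less than $\rho/2$ from a root. By continuity, the durations can be taken rational, and the same pattern works on a neighborhood of $x$.

By compactness, finitely many patterns $v_1,\dots,v_{i_0}$ serve the whole ball. Let $i(x)\le i_0$ be the first index that serves $x$, and put $i(x)=1$ outside the ball. For these finitely many patterns, a pass at resolution $2^r$ with $M\le\epsilon_r$ differs from the exact flows by $o(1)$, uniformly over the ball. This is the usual Euler estimate for Lipschitz vector fields, combined with Gronwall's inequality.

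For $r\ge i_0$, the conditional probability of drawing the index $i(x_r)$ with positive sign is $1/(2r)$. These probabilities have infinite sum. By the conditional Borel–Cantelli lemma (Hall and Heyde 1980), this draw occurs infinitely often w.p.1. By Step 2, arbitrarily late ascents then start within $\rho$ of a root. Step 3 completes the proof. ∎

### 4.2 Three Special Cases

**Corollary 1 (Affine functions).** For any partition, assume F0 and let $f(\theta)=J(\theta-\theta^*)$ with $J\in\mathcal T$. Then the conclusion of Theorem 1 holds.

*Proof.* Conditions F1 and F2 are immediate. Repeating a pattern from Lemma 3 brings any point arbitrarily close to $\theta^*$, which proves F3. ∎

**Corollary 2 (Single coordinates).** If $d=p$, then F1 implies F3. The conclusion of Theorem 1 therefore holds under F0–F2.

*Proof.* For $S\subset\{1,\dots,p\}$, an *$S$-slice* is a set obtained by fixing all coordinates outside $S$. We first show that every orbit $O$ is a relatively open subset of some $S$-slice, with $f_j=0$ on $O$ for all $j\notin S$.

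Choose $x\in O$ and $S$, with $|S|$ as large as possible, such that $O$ contains a neighborhood of $x$ in its $S$-slice. The flows with indices in $S$ preserve $O$ and map this slice homeomorphically onto itself. So $O$ also contains a neighborhood in the slice of every point $x'$ reached from $x$ by these flows.

Suppose that $f_j(x')\ne0$ for some $j\notin S$. Then $f_j$ has no zero in a small box around $x'$. Points of this box that differ only in coordinate $j$ lie in the same orbit. Hence $O$ contains a neighborhood of $x'$ in its $(S\cup\{j\})$-slice, contrary to maximality. The other flows therefore fix every such $x'$. These points make up all of $O$, which proves the claim.

Now let $A$ be nonempty, closed and invariant. Choose an orbit $O\subset A$ for which $|S|$ is smallest. The set $\overline O\setminus O$ is invariant, lies in $A$, and has empty interior in the slice. Any orbit inside it would have a smaller $S$, so it is empty. Thus $O$ is both open and closed in its slice, and is the whole slice.

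If $S$ is empty, $O$ is a root. Otherwise, $f_j$ vanishes on the whole slice for every $j\notin S$. By F1, the block $(J_\infty)_{S^c,S}$ is then zero, so $(J_\infty)_{S,S}$ is nonsingular. On the slice, the map

$$x_S\longmapsto x_S-(J_\infty)_{S,S}^{-1}f_S(x)$$

is $o(|x_S|)$, so it sends a large ball into itself. Brouwer's theorem gives a fixed point, which is a root of $f$ in $A$. ∎

Next, give each coordinate $\theta_j$ a private variable $z_j$. Treat these as $2p$ subvectors, with the updates

$$\theta_j\leftarrow\theta_j-az_j,\qquad z_j\leftarrow z_j-a(z_j-Y_j),\tag{8}$$

where $Y_j$ is a noisy measurement of $f_j(\theta)$. This is a cyclic form of SA with momentum.

**Corollary 3 (Momentum).** Assume F0–F2 with "in $\mathcal T$" replaced by "nonsingular". Run (8) with the schedule of Algorithm 1 for $d=2p$. Then, from every starting point, $\theta_k$ converges w.p.1 to a root of $f$ at the rate in Theorem 1.

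*Proof.* Recursion (8) is recursion (1) for $F(\theta,z)=(z,\,z-f(\theta))$, whose roots are the points $(\theta^*,0)$ with $f(\theta^*)=0$. Its Jacobians at the roots and at infinity have the form

$$\begin{pmatrix}0&I\\-J&I\end{pmatrix}$$

with $J$ nonsingular. Such a matrix is nonsingular, so each of its irreducible diagonal blocks is nonsingular. A block involving only $\theta$-coordinates would be zero. Every block therefore contains a $z$-coordinate and has trace at least 1. Apply Proposition 1(iii) and Corollary 2. ∎

Condition F1 is easy to arrange on a box. Suppose that $f$ is Lipschitz there, and that each $f_j$ is negative on the lower $j$th face and positive on the upper one. Let $\pi$ be the coordinatewise projection onto the box. The function $f(\pi\theta)+\theta-\pi\theta$ has the same roots and satisfies F1 with $J_\infty=I$. Each agent can measure its own component of this function.

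## 5. On the Convergence Conditions

This section shows that the trace criterion is not an artifact of the construction. We allow simultaneous updates and arbitrary deterministic real gains, with no summability assumption:

$$\theta_{k+1}=\theta_k-A_k(J\theta_k+\xi_k),\qquad A_k=\sum_ja_k^{(j)}P_j .$$

Let $\theta_0,\xi_0,\xi_1,\dots$ be independent $\mathcal N(0,I)$ vectors. We say that the gains *solve* $J$ if $\theta_k\to0$ in probability. A random schedule that is independent of the noise is covered by conditioning on it.

**Theorem 2.**

(a) If the gains solve $J$, then for every factor $W/W'$,

$$\sum_{k\le n}\sum_ja_k^{(j)}\operatorname{tr}(X_j\mid W/W')\longrightarrow+\infty .\tag{9}$$

In particular, no gains solve both $J$ and $-J$.

(b) For each $J\notin\mathcal T$, the schedule of Algorithm 1 fails w.p.1 to solve $J$.

(c) Gains that solve almost every $J\in\mathcal T$ solve no matrix that has negative trace on some factor.

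(d) For $d=1$, gains can solve $J$ only if $J$ or $-J$ is positive stable. For any $d$, nonnegative gains solve no symmetric matrix that has a negative eigenvalue.

*Proof.* (a) For small $\epsilon>0$ we can write $\theta_0=\epsilon u_0+\theta_0'$ and $\xi_k=\epsilon J\eta_k+\xi_k'$. Here all terms are independent centered Gaussians, and $u_0$ and the $\eta_k$ are standard Gaussians on $W$. By linearity, $\theta_k$ has the independent summand $\epsilon u_k$, where

$$u_{k+1}=u_k-A_kJ(u_k+\eta_k)\in W.$$

Identify $W/W'$ with the orthogonal complement of $W'$ in $W$. Let $G_k$ be the action of $A_kJ$ on this factor, and let $V_k$ be the covariance of the image of $u_k$ in it. Then $V_0=I$, $V_k\to0$, and

$$V_{k+1}=U_k+G_kG_k^\top,\qquad U_k=(I-G_k)V_k(I-G_k)^\top .$$

Every $V_k$ is positive definite, because $G_k^\top$ and $I-G_k^\top$ have no common null vector.

For large $k$ we have $\|V_{k+1}\|\le1/4$, and hence $\|G_k\|\le1/2$. Let $\|\cdot\|_F$ be the Frobenius norm. Concavity of $\log\det$ gives

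$$\log\det V_{k+1}\ge\log\det U_k+\operatorname{tr}(V_{k+1}^{-1}G_kG_k^\top)\ge\log\det U_k+4\|G_k\|_F^2 .$$

For $|\lambda|\le1/2$ we have $\log|1-\lambda|\ge-\operatorname{Re}\lambda-|\lambda|^2$. Applying this to the eigenvalues of $G_k$ gives

$$\log\det U_k\ge\log\det V_k-2\operatorname{tr}G_k-2\|G_k\|_F^2 .$$

Therefore $\log\det V_{k+1}\ge\log\det V_k-2\operatorname{tr}G_k$ for all large $k$. Since $\log\det V_k\to-\infty$, (9) follows.

(b) Take a factor on which $J$ has nonpositive trace. Each balanced pass makes a nonpositive contribution to (9). The contributions of the steering passes are independent and symmetric. By symmetry and Kolmogorov's zero–one law, their partial sums tend to $+\infty$ with probability zero. So (9) fails w.p.1.

(c) Let $\mathcal C$ be the set of $t\in\mathbb R^d$ for which $\sum_{k\le n}\sum_ja_k^{(j)}t_j\to+\infty$. It is a convex cone. By (a), it contains $(\operatorname{tr}P_jJ)_j$ for almost every $J\in\mathcal T$. By Proposition 1, it is then dense in the open half-space $\sum_jt_j>0$. Being convex, it contains that half-space. If a factor has trace vector $t$ with $\sum_jt_j<0$, then $-t\in\mathcal C$, and so (9) fails.

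(d) For $d=1$, (9) says that $(\operatorname{Re}\lambda)\sum_{k\le n}a_k\to+\infty$ for every eigenvalue $\lambda$ of $J$. All the real parts thus have the same strict sign.

For the second claim, suppose that the gains solve $J$. The covariance of $\theta_k$ is positive definite, as in (a), and tends to zero. Its recursion shows that $A_k\to0$ and that $(I-A_nJ)\cdots(I-A_kJ)\to0$ for each fixed $k$. Now let $J$ be symmetric and $A_i\succeq0$. Once $\|A_i\|\|J\|\le2$, the map $x\mapsto x-A_iJx$ does not increase $x^\top Jx$. A vector with $x^\top Jx<0$ is therefore not sent to zero by the late products, a contradiction. ∎

Suppose that $J$ is drawn from a density that is symmetric under $J\mapsto-J$. By (a), no gains fixed in advance solve it with probability greater than $1/2$. For every partition with $d\ge2$, Algorithm 1 attains $1/2$.

## 6. Asymptotic Normality and Efficiency

Algorithm 1 has large constants, but they can be removed from the first-order asymptotics. The device is Le Cam's one-step correction $\theta'-J^{-1}\bar Y$. The agents do not know $J$. They obtain their own components of $J^{-1}\bar Y$ by solving an equation whose right-hand side is a magnified copy of $\bar Y$.

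> **Algorithm 2.** Given $n$, put $\ell=\lceil\log_2n\rceil$, $N=\lceil n^{0.9}\rceil$, and $\lambda=n^{0.2}$.
>
> 1. Run Algorithm 1 for $N$ updates, and call the result $\theta'$.
> 2. Holding $\theta'$ fixed, take $n$ measurements for each subvector, one subvector at a time. Let $\bar Y$ be the vector of their averages.
> 3. From $\theta'$, run $\ell$ passes of $w_\ell$ at resolution $N$, subtracting $\lambda\bar Y$ from every measurement. Call the result $\theta''$.
> 4. Return $\hat\theta_n=\theta'-(\theta''-\theta')/\lambda$.

Each agent uses only its own components of these vectors. Steps 1 and 3 use $O(\ell^2N)=o(n)$ measurements. We need one further condition.

**F4.** The conditional fourth moments of $\xi_k$ are uniformly bounded. When subvector $j$ is measured, the conditional covariance of $P_j\xi_k$ is $\Sigma_j(\theta_k)$, where $\Sigma_j$ is continuous.

**Theorem 3.** Assume F0–F4, and suppose that $f$ has a unique root $\theta^*$, with Jacobian $J$. Put $\Sigma=\sum_j\Sigma_j(\theta^*)$. From every starting point,

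$$\sqrt n\,(\hat\theta_n-\theta^*)\xrightarrow{\ \rm dist\ }\mathcal N\big(0,\,J^{-1}\Sigma J^{-\top}\big).$$

The same holds for the momentum recursion (8) under the assumptions of Corollary 3, F4, and uniqueness of the root.

*Proof.* Theorem 1 gives $\theta'-\theta^*=O_P(n^{-0.4})$. Let $\bar\xi$ be the vector of noise averages in Step 2. Then $\bar\xi=O_P(n^{-1/2})$ and

$$\bar Y=J(\theta'-\theta^*)+\bar\xi+O_P(n^{-0.8})=O_P(n^{-0.4}).\tag{10}$$

Thus $\lambda\bar Y=O_P(n^{-0.2})$. By the inverse function theorem, with probability tending to one the equation $f(\vartheta)=\lambda\bar Y$ has a solution

$$\vartheta=\theta^*+\lambda J^{-1}\bar Y+O_P(n^{-0.4}).$$

Apply Lemma 4 to $g(x)=f(\vartheta+x)-f(\vartheta)$, with the matrix $J$ and $B=\ell$. For small $x$,

$$|g(x)-Jx|\le C\big(|x|+|\vartheta-\theta^*|\big)|x|.$$

Step 3 starts within $O_P(n^{-0.2})$ of $\vartheta$. By Doob's inequality, the largest value of $M$ over its $\ell$ passes is $O_P(\ell^{3/2}n^{-0.45})$. With probability tending to one, induction therefore gives (2) and (3) for every pass. Hence

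$$|\theta''-\vartheta|=O_P\big(2^{-\ell}+\ell^{5/2}n^{-0.45}\big)=O_P(n^{-0.4}).$$

It follows that $\theta''-\theta'=\lambda J^{-1}\bar Y+O_P(n^{-0.4})$. Together with (10), this gives

$$\hat\theta_n-\theta^*=-J^{-1}\bar\xi+O_P(n^{-0.6}).$$

The vector $\sqrt n\,\bar\xi$ is a martingale sum with conditional covariance $\sum_j\Sigma_j(\theta')$, which tends to $\Sigma$ in probability. The fourth-moment bound gives the Lindeberg condition. The martingale central limit theorem (Hall and Heyde 1980) proves the first claim.

For (8), apply this result to $F$, whose averaged noise is $(0,-\bar\xi)$. The $\theta$-component of

$$-\begin{pmatrix}0&I\\-J&I\end{pmatrix}^{-1}\begin{pmatrix}0\\-\bar\xi\end{pmatrix}$$

is again $-J^{-1}\bar\xi$. ∎

The limiting covariance is that of centralized Newton-type SA using the same measurements. It is also the Cramér–Rao bound for this allocation of measurements. To see this, take $f(\theta)=J(\theta-\theta^*)$ with $J$ known, and Gaussian noise with constant nonsingular $\Sigma$. Then $n$ measurements per subvector carry Fisher information $nJ^\top\Sigma^{-1}J$ about $\theta^*$, wherever they are taken.

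## 7. Concluding Remarks and Future Work

With positive gains and bounded blocks, cyclic SA follows the same type of ODE as its non-cyclic counterpart. With gains of both signs and long blocks, it solves a much larger class of problems. Eigenvalue conditions give way to a sharp trace condition. For single-coordinate subvectors, global convergence requires no Lyapunov function and no assumption about the ODE between the roots and infinity.

The results have clear limits. We give no useful bound on the sizes of the patterns or on the time until capture, and both may be enormous. The algorithms find roots, so when $f$ is a gradient the limit may be a saddle point. Three questions seem natural:

1. For fixed $p$, can the patterns be chosen with size polynomial in natural measures of conditioning?
2. For larger subvectors and nonlinear $f$, which structural assumptions imply F3?
3. Does Theorem 1 extend to biased measurements with growing variance, such as simultaneous perturbation gradient estimates?

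## Bibliography

Arnold, L., Crauel, H., & Wihstutz, V. (1983). Stabilization of linear systems by noise. *SIAM J. Control Optim.*, 21, 451–461.

Borkar, V. S. (1998). Asynchronous stochastic approximations. *SIAM J. Control Optim.*, 36, 840–851.

Borkar, V. S., & Meyn, S. P. (2000). The ODE method for convergence of stochastic approximation and reinforcement learning. *SIAM J. Control Optim.*, 38, 447–469.

Chen, X. (2019). Structure theory for ensemble controllability, observability, and duality. *Math. Control Signals Systems*, 31.

Fisher, M. E., & Fuller, A. T. (1958). On the stabilization of matrices and the convergence of linear iterative processes. *Proc. Cambridge Philos. Soc.*, 54, 417–425.

Formanek, E. (1972). Central polynomials for matrix rings. *J. Algebra*, 23, 129–132.

Foster, D. P., & Young, H. P. (2006). Regret testing: learning to play Nash equilibrium without knowing you have an opponent. *Theoretical Economics*, 1, 341–367.

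Hall, P., & Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Hart, S., & Mas-Colell, A. (2003). Uncoupled dynamics do not lead to Nash equilibrium. *Amer. Econ. Rev.*, 93, 1830–1836.

Hernández Cuevas, K. (2017). *Cyclic Stochastic Optimization: Generalizations, Convergence, and Applications in Multi-Agent Systems*. Ph.D. dissertation, Johns Hopkins University. arXiv:1707.06700.

Jacobson, N. (1962). *Lie Algebras*. Interscience.

Kushner, H. J., & Clark, D. S. (1978). *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer.

Li, J.-S., & Khaneja, N. (2009). Ensemble control of Bloch equations. *IEEE Trans. Automat. Control*, 54, 528–536.

Meerkov, S. M. (1980). Principle of vibrational control: theory and applications. *IEEE Trans. Automat. Control*, 25, 755–762.

Navascués, M. (2018). Resetting uncontrolled quantum systems. *Phys. Rev. X*, 8, 031008.

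Polyak, B. T., & Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 30, 838–855.

Razmyslov, Yu. P. (1973). On a problem of Kaplansky. *Math. USSR-Izv.*, 7, 479–496.

Ruppert, D. (1985). A Newton–Raphson version of the multivariate Robbins–Monro procedure. *Ann. Statist.*, 13, 236–245.

Shi, J., & Spall, J. C. (2024). Difference between cyclic and distributed approach in stochastic optimization for multi-agent system. arXiv:2409.05155.

Shugart, H., & Altschuler, J. M. (2025). Negative stepsizes make gradient-descent-ascent converge. arXiv:2505.01423.

Sussmann, H. J. (1973). Orbits of families of vector fields and integrability of distributions. *Trans. Amer. Math. Soc.*, 180, 171–188.

Toonsi, S. A., & Shamma, J. S. (2023). Higher-order uncoupled dynamics do not lead to Nash equilibrium—except when they do. arXiv:2304.04282.

Yongacoglu, B., Arslan, G., Pavel, L., & Yüksel, S. (2024). Paths to equilibrium in games. *Advances in Neural Information Processing Systems*, 37.

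Yu, H., Wan, Y., & Sutton, R. S. (2024). Asynchronous stochastic approximation with applications to average-reward reinforcement learning. arXiv:2409.03915.
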